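# Self-Averaging of Gate Noise in Randomly Initialized Periodic Quantum Circuits: Convergence Analysis Without Error Mitigation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gate noise biases the gradients used to train a variational quantum eigensolver (VQE). The resulting worst-case bound on the error floor of stochastic gradient descent (SGD) is uninformative once a circuit suffers about one error per run, which suggests that quantum error mitigation (QEM) is needed. This work shows that, from a uniformly random initialization, most of the bias averages out during training.

We consider periodic circuits of $D$ Pauli rotations with a connected anticommutation graph. The noise has strength $\epsilon$ per gate, and it is Pauli or, for universal circuits, unital. Uniformly on a large ball around the initialization, the noise only rescales classes of Pauli terms of the observable. The relative error, including that of gradients and Hessians, is governed by $\epsilon\sqrt D$ rather than by $\lambda=\epsilon D$.

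If the observable lies in the dynamical Lie algebra, SGD with a small Gaussian dither and no QEM then reaches the noiseless optimum within $\delta$. This holds when $D/(1+\lambda^2)$ exceeds a polynomial in the dimension of the algebra, the period, the number of qubits $n$, $\log D$ and $1/\delta$. The algorithm needs one damping factor $F$, known within a factor of two, and $\mathrm{poly}(D)/F^2$ shots. For state preparation with a universal nearest-neighbor circuit and $D\ge(2^n+\lambda^2)\,\mathrm{poly}(n,\log D)$, the floor is $(1+\lambda^2)/D$ up to factors $\mathrm{poly}(n,\log D)$. For $\lambda\geq1$, coherent noise gives a matching lower bound. We also give a criterion for when a floor persists for general observables.

## I. Introduction

### A. Motivation

A VQE tunes the angles of a parameterized quantum circuit (PQC) so as to minimize the expected value of an observable $H$. Jose and Simeone [1] asked when QEM helps this optimization. For $D$ gates with error probability $\epsilon$, they bounded the squared bias of the gradient by $4D\|H\|_\infty^2\gamma$, where $\gamma=1-(1-\epsilon)^D$. Under a Polyak–Łojasiewicz (PL) condition with constant $\mu$, this gives a floor of order $D\gamma/\mu$ on the noiseless loss of the trained parameters. Quasi-probabilistic QEM [2] removes the floor, but it requires a full noise model and inflates the variance.

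This floor is only an upper bound, so it does not decide whether QEM is needed. At random angles, each error is seen in a different frame, and the deviations from the average noise add up like a random walk [3]. Trained angles, however, are not random. The optimizer is driven by the noisy loss, and it has $D$ parameters with which to adapt to $D$ noise locations. Does the averaging survive training?

### B. Main Contributions

We answer this question for periodic circuits of Pauli rotations with uniformly random initial angles, under Assumptions 2.1 and 2.2. Write $\lambda=D\epsilon$.

| Scheme | Error floor | Variance factor under Pauli noise |
|---|---|---|
| no QEM, worst-case bound [1] | $O(D\gamma/\mu)$ | |
| QEM [1] | $0$ | at least $e^{4\lambda}$ |
| no QEM, this work | $\widetilde O((1+\lambda^2)/D)$ | about $e^{2\lambda}$ |

*Table I. State preparation with a universal nearest-neighbor ansatz. The first two rows assume the PL condition. The last row assumes $D\ge(2^n+\lambda^2)\,\mathrm{poly}(n,\log D)$ and uses dithered SGD. The notation $\widetilde O$ hides factors $\mathrm{poly}(n,\log D)$.*

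- **The averaging is uniform.** On a large ball around the initialization, the noisy circuit is close in relative error to the noiseless circuit followed by one fixed channel. The same holds for its derivatives (Theorem 3.1). No overparameterization is required.
- **Unmitigated SGD finds the noiseless optimum.** Suppose that $H$ is supported on one class of Pauli strings and that the PL condition holds along the iterates. At fixed $\lambda$, $\mu$ and $\mathrm{Tr}(H^2)$, the floor then decreases with $D$ (Theorem 4.1). If $H$ lies in the dynamical Lie algebra and the circuit is overparameterized, no PL condition is needed (Theorem 4.2). In Table I, the tolerable gate error is $D^{-1/2}/\mathrm{poly}(n,\log D)$, so the probability of an error-free run may be vanishingly small.
- **Limits.** For $\lambda\ge1$, the floor in Table I is tight over unital noise up to the hidden factors (Theorem 5.1). For observables with terms in several classes, we characterize when Pauli noise leaves a floor in the deep limit, assuming that the optimal energy of each class is unique (Theorem 5.2). Reweighting the observable removes this floor.

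### C. Related Works

Dalzell, Hunter-Jones and Brandão [3] proved a white-noise approximation with relative error $O(\epsilon\sqrt D)$, on average over random circuits. Qin, Chen and Li [4] found the same scaling for the residual bias of QEM. The mechanism goes back to random decoupling [5]. These results concern circuits drawn independently of the noise, and so they do not apply to the iterates of an optimizer.

Foldager and Koczor [6] observed numerically that the approximation works at random angles and fails at small-angle VQE solutions. Those solutions are far from a random initialization. Shen, Jin and Guo [7] observed almost uniform damping of the gradient early in training, followed by a plateau. Our theorems cover a finite horizon, and make no claim about later times.

Sharma et al. [8] showed that optimal parameters are unaffected by certain structured noise. Legnini and Berberich [9] proved convergence under local surjectivity when the perturbation of the whole circuit is small. Global convergence of the VQE was studied in [10], with Haar-random layers and small gradient errors, and in [11], without noise. To our knowledge, no earlier theorem gives convergence to the noiseless optimum under unmitigated local noise with $\lambda\gg1$. We do not avoid the exponential shot cost in $\lambda$ discussed in [12].

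Several tools are borrowed. The classes below are the components of the commutator graph [13], and their Clifford groups are studied in [14]. Lemma 3.1 is a dependent analogue of the restricted isometry property of Pauli measurements [15]. Its proof combines online learning of quantum states [16] with sequential symmetrization [17]. The escape from saddle points follows the coupling of Jin et al. [18], and Appendix D adapts an inequality of Henrici [19].

### D. Organization

Section II gives the model, and Section III proves that the noise averages out. Section IV analyzes SGD, and Section V discusses when QEM remains useful. The proofs are in the appendices.

## II. Problem Formulation

We write $N=2^n$, and $\|\cdot\|_p$ for Schatten norms. An unlabelled norm is Euclidean for vectors, and it is induced by $\|\cdot\|_2$ for superoperators. The letters $C$ and $c$ denote large and small positive absolute constants. We assume $D\ge C$.

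### A. Variational Quantum Eigensolver

The PQC acts on $\rho_0=|0\rangle\langle0|$ by
$$U(\theta)=U_D(\theta_D)\cdots U_1(\theta_1),\qquad U_d(\theta_d)=e^{-i\theta_dG_d/2},$$
where each $G_d$ is a Pauli string. The corresponding channels are $\mathcal U_\theta$ and $\mathcal U_d$. The loss is $L(\theta)=\mathrm{Tr}(H\,\mathcal U_\theta(\rho_0))$, where $H$ is traceless and $\|H\|_\infty\le1$.

**Assumption 2.1.** We have $G_{d+m}=G_d$. The graph that joins the anticommuting pairs among $G_1,\dots,G_m$ is connected and has an edge.

Fixed Clifford gates can be commuted to the end of the circuit. The assumption then refers to the conjugated generators.

Join a Pauli string $P$ to the string proportional to $G_dP$ whenever $P$ and $G_d$ anticommute. The connected components are called *classes*, and the span of each class is invariant under the gates. We write $H=\sum_{\mathcal C}H_{\mathcal C}$ accordingly.

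All generators lie in one class $\mathcal P$, of size $M$ and with real span $\mathfrak h$. The dynamical Lie algebra is $i\mathfrak h$. It is semisimple, since every element of $\mathcal P$ anticommutes with a generator. Hence $\mathsf G=\exp(i\mathfrak h)$ is compact, and we set
$$L^*=\min_{g\in\mathsf G}\langle0|g^\dagger Hg|0\rangle .$$

The ansatz is *universal* if $M=N^2-1$. In that case $L^*$ is the ground energy. The *chain ansatz*, with generators $X_j,Z_j,Z_jZ_{j+1}$, is universal. The *Ising ansatz*, with generators $Z_j,X_jX_{j+1}$, has $M=n(2n-1)$.

### B. Noisy Quantum Gates

Gate $d$ is followed by a channel $\mathcal E_d$ that does not depend on $\theta$. The noisy circuit and the noisy loss are
$$\Phi_\theta=\mathcal E_D\mathcal U_D\cdots\mathcal E_1\mathcal U_1,\qquad L^{\mathcal E}(\theta)=\mathrm{Tr}(H\Phi_\theta(\rho_0)).$$

**Assumption 2.2.** We have $\|\mathcal E_d-\mathrm{id}\|\le2\epsilon\le1/2$. Either all $\mathcal E_d$ are Pauli channels, or the ansatz is universal and all $\mathcal E_d$ are unital.

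Every Pauli channel with error probability at most $\epsilon$ satisfies the norm bound. The channels may vary with $d$ and may act on any number of qubits.

### C. Stochastic Gradient Descent

The initialization $\theta^0$ is uniform on $[0,2\pi)^D$, and the update is
$$\theta^{t+1}=\theta^t-\eta\hat g_t+\sigma z_t,\qquad z_t\sim\mathcal N(0,I_D).\tag{1}$$
Component $d$ of $\hat g_t$ is half the difference between two empirical means of $H$. Each uses $N_m$ shots of the noisy circuit, at $\theta^t\pm\frac\pi2e_d$ respectively. This parameter-shift estimate is unbiased for $\nabla L^{\mathcal E}(\theta^t)$, and each component has variance at most $1/(2N_m)$. With $\sigma=0$, the update (1) is the unmitigated algorithm of [1].

### D. Averaged Noise

Let $\mathsf K$ be the finite group of channels generated by the quarter turns $U_d(\pm\pi/2)$, and let $\ell$ be its diameter for these generators. One always has $\ell\le12M^2$ (Appendix A). For the chain ansatz, $\ell=O(n^3)$, by Clifford synthesis [20] and routing. We set
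$$\Lambda=Cm^2\ell^2(n+\log D)^4 .$$
Thus $\Lambda=\mathrm{poly}(n,\log D)$ for both examples.

For a superoperator $\mathcal Y$, let $\bar{\mathcal Y}$ be its average under conjugation by $\mathsf K$. It commutes with every gate, because $\mathcal U_d^{-1}\bar{\mathcal Y}\mathcal U_d$ is a trigonometric polynomial of degree two with period $\pi/2$.

The channel $\bar{\mathcal E}_d$ multiplies the span of each class $\mathcal C$ by
$$f_d(\mathcal C)=\frac1{N|\mathcal C|}\sum_{P\in\mathcal C}\mathrm{Tr}(P\mathcal E_d(P))\in[1-2\epsilon,1].$$
For Pauli noise, this holds because the orbits of $\mathsf K$ on Pauli strings are the classes. For a universal ansatz, it follows from Schur's lemma. In both cases $\bar{\mathcal E}_d$ commutes with every $\mathcal E_{d'}$. We write $\bar{\mathcal E}=\prod_d\bar{\mathcal E}_d$ and $F_{\mathcal C}=\prod_df_d(\mathcal C)$.

Finally, for Hermitian $X$ let
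$$q(X)=\frac1M\sum_{P\in\mathcal P}\mathrm{Tr}(PX)^2,\qquad q_*=\max_{\|X\|_1\le1}q(X).$$
The form $q$ is invariant under $\mathsf G$. We have $1/M\le q_*\le1$, and $q_*=1/(N+1)$ for a universal ansatz.

## III. Impact of Gate Noise

### A. Properties of the Initialization

Let $W_d=U_d(\theta_d^0)\cdots U_1(\theta_1^0)$, with channel $\mathcal W_d$. In the frame of the initial circuit, the generators and the centered noise are
$$\tilde G_d=W_d^\dagger G_dW_d,\qquad \mathcal X_d=\mathcal W_d^{-1}\bar{\mathcal E}_d^{-1}\mathcal E_d\mathcal W_d-\mathrm{id}.$$

**Lemma 3.1.** With probability at least $1-1/D$, the following bounds hold for all intervals $I\subseteq\{1,\dots,D\}$ and all Hermitian $X$ with $\|X\|_1\le1$:
$$c|I|q(X)-\Lambda\le\sum_{d\in I}\mathrm{Tr}(\tilde G_dX)^2\le C|I|q(X)+\Lambda,\tag{2}$$
$$\Big\|\sum_{d\in I}\mathcal X_d\Big\|\le\epsilon\sqrt{\Lambda|I|}.\tag{3}$$

*Proof:* See Appendix A.

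We call such a $\theta^0$ *typical*. This property does not involve $H$.

### B. Properties of the Noisy Circuit

Fix an integer $K$ with $C\log^2D\le K\le D$, and define
$$\alpha=(Dq_*+K\Lambda)^{-1/2},\qquad R=\frac{cK}{\log D},\qquad \nu=\epsilon\sqrt{K\Lambda D}.$$
We use the coordinates $\theta=\theta^0+\alpha y$, and write $\partial_v$ for the derivative in $y$ along $v$.

**Theorem 3.1.** Under Assumptions 2.1 and 2.2, let $\theta^0$ be typical and $\nu\le1$. For all $\|y\|\le R$, all unit vectors $v$, and $k=0,\dots,4$, we have $\|\partial_v^kU\|_\infty\le C$ and
$$\big\|\partial_v^k\big(\bar{\mathcal E}^{-1}\Phi_\theta-\mathcal U_\theta\big)\big\|\le C\nu.\tag{4}$$

*Proof:* See Appendix B.

The bound (4) is relative, since it is stated after undoing the exponentially strong damping $\bar{\mathcal E}$. It is also uniform, so it applies to parameters chosen with full knowledge of the noise.

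The ball has radius at least $r\ge1$ in $\theta$ when $K\ge C(r\sqrt{Dq_*}+r^2\Lambda)\log^2D$. At fixed $\lambda$, the radius can therefore be almost as large as $\sqrt D$ while $\nu=\lambda\sqrt{K\Lambda/D}$ tends to zero.

### C. Properties of the Gradient Estimate

Until Section V-B, assume that $H$ is supported on a single class $\mathcal C$. This holds whenever $H\in\mathfrak h$, and hence always for a universal ansatz. Set
$$F=F_{\mathcal C},\qquad f=L^{\mathcal E}/F,\qquad\chi^2=\min\{1+\mathrm{Tr}(H^2),\,|\mathcal C|\}.$$

**Corollary 3.1.** Under the conditions of Theorem 3.1, for $\|y\|\le R$, unit $v$ and $k\le3$,
$$|\partial_v^k(f-L)|\le C\nu\chi.\tag{5}$$
Suppose further that the ansatz is universal, $D\ge N$, and $H=VH_0V^\dagger$ with $V$ Haar-random and independent of $\theta^0$. Then, with probability at least $1-1/D$, the bound (5) holds with $\chi^2=CD\log D/N$.

*Proof:* See Appendix B.

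Thus the main effect of the noise is to shorten the gradient by the factor $F$, which the learning rate can absorb. The next section uses the noise only through (5). For a universal ansatz, (5) also holds for non-unital noise if $F\ge2^{-n/2}$ (Appendix B).

## IV. Convergence of SGD Without Error Mitigation

We run (1) with
$$\tfrac12c_0\le\eta F/\alpha^2\le c_0,\qquad N_m\ge D^4/F^2,\qquad\sigma\in\{0,\alpha/D\},\tag{6}$$
where $c_0$ is a small absolute constant. These choices require only that $F$ be known within a factor of two. We have not optimized the polynomial factors. As in [1], the output is evaluated on the noiseless circuit.

### A. Convergence Under the PL Condition

**Theorem 4.1.** Under Assumptions 2.1 and 2.2 and the choices (6), let $\theta^0$ be typical, $T\le D$, $K\ge C\sqrt T\log^2D$ and $\nu\chi\le1$. With probability at least $1-2T/D$, all iterates satisfy $\|y^t\|\le C\sqrt T$ and the following holds. If
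$$\|\nabla_\theta L(\theta^t)\|^2\ge2\mu(L(\theta^t)-L^*)\quad\text{for all } t_0\le t<T,$$
with $0<\mu\le\alpha^{-2}$, then
$$L(\theta^T)-L^*\le2e^{-c\alpha^2\mu(T-t_0)}+\frac{C(\nu^2\chi^2+1/D)}{\alpha^2\mu}.\tag{7}$$

*Proof:* See Appendix C.

The theorem applies to circuits of polynomial size. For a universal ansatz with $D\le N$, $\mu\le1$ and $t_0=0$, take $T=\lceil C\Lambda^4/\mu^2\rceil$ and the smallest admissible $K$. Then (7) is at most
$$\mathrm{poly}(\Lambda/\mu)\,\frac{1+\lambda^2\chi^2}{D},$$
provided this quantity is below one. The observable may depend on $\theta^0$, so warm starts are covered. The floor decreases with $D$, whereas the bound $D\gamma/\mu$ increases.

### B. Global Convergence

The PL condition cannot hold everywhere for a nonconstant loss, since it fails at a maximizer. The next result does not assume it.

**Theorem 4.2.** Under Assumptions 2.1 and 2.2, let $H\in\mathfrak h$ and $0<\delta\le1$. Set $\Gamma=1$ if the ansatz is universal, and $\Gamma=M$ otherwise. Let $p=(\Gamma\Lambda/\delta)^C$, and suppose that
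$$D\ge p\,\big(1/q_*+\lambda^2\chi^2\big).\tag{8}$$
Then there are $K,T\le p$ such that SGD with (6) and $\sigma=\alpha/D$ satisfies
$$L(\theta^T)-L^*\le\delta$$
with probability at least $1-C\sqrt{T/D}\ge0.99$. If the ansatz is universal and $H$ has no eigenvalue in $(L^*,L^*+2\delta)$, then on the same event
$$L(\theta^T)-L^*\le p\,\frac{1+\lambda^2\chi^2}{D}.\tag{9}$$

*Proof:* See Appendices D and E.

In general, (8) holds once $D\ge(1+\lambda^2)\,\mathrm{poly}(M,m,n,\log D,1/\delta)$. For the Ising ansatz with $H\in\mathfrak h$ and $\lambda=O(\log n)$, all resources are therefore polynomial in $n$ and $1/\delta$.

For the chain ansatz, $p=\mathrm{poly}(n,\log D,1/\delta)$, and there are three cases of interest.

- For every $H$, it suffices that $D\ge Cp\,2^n(1+\lambda^2)$.
- For state preparation, $H=I/N-|\phi\rangle\langle\phi|$, it suffices that $D\ge Cp\,2^n$ and $\epsilon^2D\le c/p$. Taking $\delta=1/2$ in (9) gives Table I.
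- For any spectrum and a Haar-random eigenbasis, Corollary 3.1 shows that it suffices that $D\ge Cp\,2^n$ and $\lambda^2\le c\,2^n/(p\log D)$.

## V. Impact of Quantum Error Mitigation

### A. Tightness of the Error Floor

Call an optimizer *shift-invariant* if it chooses its queries $\theta-\theta^0$ and its output $\hat\theta-\theta^0$ using only earlier measurement outcomes and its own randomness. The update (1) is an example.

**Theorem 5.1.** Under Assumption 2.1, let the ansatz be universal and $H=I/N-|\phi\rangle\langle\phi|$. Suppose $\epsilon\le1/4$, $\epsilon^2D\le1$ and $K\Lambda\le cD$. Let $\mathcal E_d$ be conjugation by $U_d(2\epsilon s_d)$, with $s$ uniform on $\{\pm1\}^D$. Consider a shift-invariant optimizer that satisfies $\|\hat\theta-\theta^0\|\le\alpha R$ with probability at least $1/2$. For any number of shots,
$$L(\hat\theta)-L^*\ge c\,\epsilon^2D$$
with probability at least $c$.

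*Proof:* See Appendix F.

This noise satisfies Assumption 2.2, and $\epsilon^2D=\lambda^2/D$. Hence (9) is tight for state preparation up to the factor $p$ when $\lambda\ge1$. We do not claim tightness for Pauli noise.

### B. Observables With Several Classes

For general $H$, Theorem 3.1 shows that the noisy loss approximates the noiseless loss of $\bar{\mathcal E}(H)=\sum_{\mathcal C}F_{\mathcal C}H_{\mathcal C}$. Write $L_{\mathcal C}(g)=\langle0|g^\dagger H_{\mathcal C}g|0\rangle$.

**Theorem 5.2.** Fix $H$, $\lambda$, the generators of Assumption 2.1, and a distribution $(p_E)$ on Pauli strings. Let
$$\mathcal E_d(\rho)=\Big(1-\frac\lambda D\Big)\rho+\frac\lambda D\sum_Ep_EE\rho E,$$
and let $\hat\theta$ minimize $L^{\mathcal E}$ over $\|\theta-\theta^0\|\le D^{1/4}$. As $D\to\infty$, the following hold.

1. If the functions $L_{\mathcal C}$ have a common minimizer on $\mathsf G$, then $L(\hat\theta)\to L^*$ in probability, for every $\lambda$ and $(p_E)$.
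2. Suppose that they have none, and that each is constant on the set of minimizers of their sum. Then, for some $\lambda$, $(p_E)$ and $\delta_0>0$, we have $L(\hat\theta)\ge L^*+\delta_0$ with probability tending to one.

*Proof:* See Appendix F.

The floor in the second case can be removed without changing the circuit. One measures $F\bar{\mathcal E}^{-1}(H)$ in place of $H$, with $F=1/\|\bar{\mathcal E}^{-1}(H)\|_\infty$. Then (5) and Theorem 4.1 hold with $\chi^2=1+\mathrm{Tr}(H^2)$. This requires one number $F_{\mathcal C}$ for each class that occurs in $H$.

### C. Sampling Overhead

Consider a universal ansatz and Pauli channels with error probability exactly $\epsilon$. Then $f_d=1-\epsilon N^2/(N^2-1)$. Rescaling the unmitigated estimate multiplies its variance by
$$F^{-2}=e^{(2+O(\epsilon+4^{-n}))\lambda}.$$

Quasi-probabilistic QEM writes $\mathcal E_d^{-1}(\rho)=\sum_Ea_EE\rho E$, with $\sum_Ea_E=1$. The coefficient $a_I$ is the mean of the inverse eigenvalues of $\mathcal E_d$, so $a_I\ge1/(1-\epsilon)$ by convexity. Hence $\sum_E|a_E|\ge2a_I-1\ge e^{2\epsilon}$, and the corresponding factor $\prod_d(\sum_E|a_E|)^2$ is at least $e^{4\lambda}$. Omitting QEM thus reduces this overhead to about its square root.

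## VI. Conclusions

For randomly initialized periodic circuits, training does not destroy the averaging of gate noise over the horizons considered here. If the observable lies in the dynamical Lie algebra and (8) holds, a larger learning rate and more shots can replace QEM during training. Under the conditions of Theorem 5.2, a floor that survives in the deep limit comes from competition between classes of terms. Two questions remain open: whether the factor $\chi$ in (5) can be removed for every observable, and what the exact floor is under Pauli noise.

## Appendix A: Proof of Lemma 3.1

**Diameter.** The at most $2M$ quarter turns about elements of $\mathcal P$ have order four and form a set closed under conjugation. In a shortest word in these letters, no letter occurs four times, since its occurrences can be brought together by conjugating the letters between them. Such a word therefore has length at most $6M$. Each letter is conjugate to a generator by a word of length less than $M$. Hence $\ell\le12M^2$.

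**Mixing.** For uniform $\theta_d$, the map $\mathcal Y\mapsto\mathbb E[\mathcal U_d^{-1}\mathcal Y\mathcal U_d]$ is an orthogonal projection for the Frobenius norm $\|\cdot\|_F$ of superoperators. Its range is fixed by the quarter turn about $G_d$, and it leaves $\bar{\mathcal Y}$ unchanged.

Let $\bar{\mathcal Y}=0$. Apply the projections of $m$ consecutive gates to $\mathcal Y_0=\mathcal Y$, obtaining $\mathcal Y_1,\dots,\mathcal Y_m$, and set
$$s=\|\mathcal Y\|_F^2-\|\mathcal Y_m\|_F^2=\sum_j\|\mathcal Y_j-\mathcal Y_{j-1}\|_F^2 .$$
Then $\|\mathcal Y-\mathcal Y_j\|_F\le\sqrt{ms}$, so each generator of $\mathsf K$ moves $\mathcal Y$ by at most $2\sqrt{ms}$. Averaging over $\mathsf K$ gives $\|\mathcal Y\|_F\le2\ell\sqrt{ms}$. Each period therefore contracts $\|\mathcal Y\|_F^2$ by the factor $1-1/(4m\ell^2)$.

Set $b=m\lceil8m\ell^2\log(N^2D)\rceil$. Since $\|\mathcal Y\|_F\le N\|\mathcal Y\|$, the channel $\mathcal B$ of any $b$ consecutive random gates satisfies, for every $\mathcal Y$,
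$$\big\|\mathbb E[\mathcal B^{-1}\mathcal Y\mathcal B]-\bar{\mathcal Y}\big\|\le\frac{\|\mathcal Y\|}{ND}.\tag{10}$$

Remove the indices $d\le b$ from $I$, and split the rest into progressions $d_1<\dots<d_k$ of step $b$. There are at most $D^2$ such progressions in total.

**Proof of (3).** We have $\|\mathcal X_d\|\le10\epsilon$. By (10), the conditional mean of $\mathcal X_d$ given the angles up to $d-b$ has norm at most $10\epsilon/D$. The matrix Azuma inequality [21] bounds the sum along a progression by $C\epsilon\sqrt{k\log(ND)}$, except with probability $D^{-5}$. Summing over the at most $b$ progressions and the removed indices gives $C\epsilon\sqrt{b|I|\log(ND)}$. This proves (3).

**Proof of (2).** Fix a progression and put $A_j=\tilde G_{d_j}$. Obtain $A_j'$ from $A_j$ by redrawing its last $b$ angles independently. Given all earlier original and redrawn angles, $A_j$ and $A_j'$ are independent and identically distributed. Write
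$$a_j=\mathrm{Tr}(A_jX),\quad a_j'=\mathrm{Tr}(A_j'X),\quad S=\sum_ja_j^2,\quad S'=\sum_j(a_j')^2 .$$
We claim that, except with probability $D^{-4}$, every $X$ satisfies
$$S\le CS'+Cn\log^2D\quad\text{and}\quad S'\le CS+Cn\log^2D.\tag{11}$$

Put $\hat A=A\oplus(-A)$. Use the positive and negative parts of $X$, padded by a multiple of the identity, to form a density matrix $\omega$ with $\mathrm{Tr}(\hat A\omega)=\mathrm{Tr}(AX)$ for all $A$.

Fix $u\in(0,1]$. A learner starts from $Y=0$ and predicts with $\omega_j=e^Y/\mathrm{Tr}\,e^Y$ in round $j$. If $|\mathrm{Tr}(\hat A(\omega-\omega_j))|>u/4$ for $A=A_j$ or $A=A_j'$, it chooses one such $A$ and adds $\pm u\hat A/8$ to $Y$, with the sign of that error.

The potential $\log\mathrm{Tr}\,e^Y-\mathrm{Tr}(Y\omega)$ is nonnegative and starts at $\log 2N$. By the Golden–Thompson inequality, each update lowers it by at least $u^2/32-u^2/64$. Hence there are at most $k_u=64\log(2N)/u^2$ updates.

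Record the time, the choice of matrix and the sign of each update. There are at most $(4D+1)^{k_u}$ possible records. For a fixed record, $\omega_j$ is determined by the past. Let $\iota_j$ and $\iota_j'$ be the indicators of $|\mathrm{Tr}(\hat A_j\omega_j)|\ge u/2$ and $|\mathrm{Tr}(\hat A_j'\omega_j)|\ge u/2$. They are conditionally independent with the same mean, so $\prod_j(3/2)^{\iota_j}2^{-\iota_j'}$ is a supermartingale. Except with probability $D^{-5}$, all records therefore satisfy
$$\sum_j\iota_j\le2\sum_j\iota_j'+Ck_u\log D .$$

In a round without an update, $|a_j|\ge u$ implies $\iota_j=1$, and $\iota_j'=1$ implies $|a_j'|\ge u/4$. Thus, for every $X$,
$$\#\{j:|a_j|\ge u\}\le2\,\#\{j:|a_j'|\ge u/4\}+Cn\log D/u^2 .$$
Multiply by $u^2$ and sum over dyadic $u\in[D^{-1/2}/2,1]$. This gives the first inequality in (11), and the second follows by symmetry.

Now fix $\theta^0$ and $X$. The variables $(a_j')^2\in[0,1]$ are independent. By (10), applied to $\mathcal Y=G_{d_j}\mathrm{Tr}(G_{d_j}\,\cdot\,)$, each has mean within $1/D$ of $q(X)$. Chebyshev's inequality gives
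$$kq(X)/2-3\le S'\le2kq(X)+3$$
with probability at least $1/2$. So if some $X$ violates
$$ckq(X)-Cn\log^2D\le S\le Ckq(X)+Cn\log^2D,$$
then (11) fails with conditional probability at least $1/2$. Such $\theta^0$ therefore have probability at most $2D^{-4}$. Summing over progressions and taking a union bound proves (2). ∎

## Appendix B: Proof of Theorem 3.1 and Corollary 3.1

**Lemma B.1.** Let $Y_d$, for $d$ in an interval $I$ of length at most $D$, belong to a unital Banach algebra. Suppose that nonnegative weights satisfy $\|\sum_{d\in J}Y_d\|^2\le w(J):=\sum_{d\in J}w_d$ on every subinterval $J$. If $w(I)\le(2\lceil\log_2D\rceil)^{-2}$, then
$$\Big\|\prod_{d\in I}(1+Y_d)-1\Big\|\le2\sqrt{w(I)} .$$

*Proof:* Let $r_J=\|\prod_J(1+Y_d)-1-\sum_JY_d\|$. We show by induction that $r_J\le2\lceil\log_2|J|\rceil w(J)$, which is at most $\sqrt{w(J)}$. Splitting $J$ into halves gives
$$r_J\le r_{J_1}+r_{J_2}+4\sqrt{w(J_1)w(J_2)}\le r_{J_1}+r_{J_2}+2w(J),$$
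which completes the induction. ∎

**An analytic family.** Put $\mathcal A_d=-\frac i2[\tilde G_d,\cdot\,]$. For complex $y$ and $z$, define the ordered products
$$P_I(y,z)=\prod_{d\in I}(\mathrm{id}+z\mathcal X_d)e^{\alpha y_d\mathcal A_d},\qquad Q_I(y)=\prod_{d\in I}e^{-i\alpha y_d\tilde G_d/2}.$$
We omit $I$ for the full product. Since each $\bar{\mathcal E}_d$ commutes with the gates and the noise,
$$\bar{\mathcal E}^{-1}\Phi_\theta=\mathcal W_DP(y,1),\qquad\mathcal U_\theta=\mathcal W_DP(y,0),\qquad U(\theta)=W_DQ(y).$$

**Short intervals.** Let $|I|\le2D/K$. By (2), the Cauchy–Schwarz inequality and trace duality, every $J\subseteq I$ satisfies
$$\Big\|\alpha\sum_{d\in J}y_d\tilde G_d\Big\|_\infty\le C\alpha\sqrt{Dq_*/K+\Lambda}\,\|y_J\|=C\|y_J\|/\sqrt K .$$
The same bound holds for $\alpha\sum_Jy_d\mathcal A_d$.

Define $\|(y,z)\|_I=\|y_I\|/\sqrt K+|z|\nu/K$ and $\varrho=c/\log D$. Suppose $\|(y,z)\|_I\le\varrho$. Each factor of $P_I$ then equals
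$$\mathrm{id}+z\mathcal X_d+\alpha y_d\mathcal A_d+O(|z|^2\epsilon^2+\alpha^2|y_d|^2).$$
By (3), Lemma B.1 applies with $w_d=C(|y_d|^2/K+|z|^2\epsilon^2\Lambda)$. It gives
$$\|P_I(y,z)-\mathrm{id}\|\le C\varrho,\qquad\text{and likewise}\qquad\|Q_I(y)-I\|_\infty\le C\varrho\le\tfrac12.\tag{12}$$
We choose the constant in $R$ so that $R/K\le\varrho/4$.

**Partition.** Fix a real $y$ with $\|y\|\le R$. Start from at most $K$ intervals of length at most $\lceil D/K\rceil$. Split off, as singletons, the at most $K$ indices with $y_d^2>\|y\|^2/K$. Cut the remaining pieces greedily into *light* intervals, meaning that $\|y_I\|^2\le\|y\|^2/K$. The result has $O(K)$ parts. Each light part satisfies $\|(y,0)\|_I\le\varrho/4$.

Let $v$ and $z$ be complex, with $\|v\|\le1$ and $|z|\le1/\nu$. Since $K\ge C\log^2D$, we have $\|(v,z)\|_I\le\varrho/4$. On a light part, apply the Schwarz lemma and (12) to $t\mapsto P_I(y+tv,tz)$ on the disc $|t|\le\varrho/(2\|(v,z)\|_I)$. This gives
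$$\|P_I(y+v,z)-P_I(y,0)\|\le C\|(v,z)\|_I .$$
For a singleton the same bound is immediate, because $\alpha\le K^{-1/2}$ and $\epsilon\le\nu/K$.

Each $P_I(y,0)$ is an isometry, and $\sum_I\|(v,z)\|_I\le C$ by the Cauchy–Schwarz inequality. Multiplying over the parts yields $\|P(y+v,z)\|\le C$. The Schwarz lemma on $|z|\le1/\nu$ now gives
$$\|P(y+v,1)-P(y+v,0)\|\le C\nu .$$
Cauchy's estimates in $v$ prove (4). The same argument for $Q$ bounds the derivatives of $U$. ∎

**Proof of Corollary 3.1.** The difference $\bar{\mathcal E}^{-1}\Phi_\theta-\mathcal U_\theta$ preserves the span of each class. Hence only the projection $\rho_{\mathcal C}$ of $\rho_0$ onto the span of $\mathcal C$ contributes to $f-L$. We have $\|\rho_{\mathcal C}\|_2^2\le\min\{1,|\mathcal C|/N\}$ and $\|H\|_2^2\le N$. Thus (5) follows from (4).

For the second claim, consider the traceless matrices
$$Y=\partial_v^k(\bar{\mathcal E}^{-1}\Phi_\theta-\mathcal U_\theta)(\rho_0),\qquad k\le3 .$$
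By (4) and polarization, they are bounded by $C\nu$ and $C\nu$-Lipschitz in $(y,v)$, in the norm $\|\cdot\|_2$. They therefore admit a $\nu/\sqrt N$-net of size $e^{CD\log D}$. Passing to the net changes $\mathrm{Tr}(HY)$ by at most $\nu$.

For fixed $Y$, the function $V\mapsto\mathrm{Tr}(VH_0V^\dagger Y)$ has mean zero and is $C\nu$-Lipschitz. By concentration on the unitary group [22], its absolute value exceeds $t\nu$ with probability at most $2e^{-cNt^2}$. Take $t^2=CD\log D/N$ and apply a union bound. ∎

**Non-unital noise.** Let the ansatz be universal and $F\ge N^{-1/2}$. Let $\mathcal S_d$ fix $I$ and multiply traceless matrices by $\sqrt Nf_1\cdots f_d$. Redefine
$$\mathcal X_d=\mathcal W_d^{-1}\mathcal S_d^{-1}\mathcal E_d\mathcal S_{d-1}\mathcal W_d-\mathrm{id}.$$
This map has $\mathsf K$-average zero, and its norm is at most $8\epsilon+2\epsilon/(F\sqrt N)\le10\epsilon$. The proofs above therefore give (4) for $\mathcal S_D^{-1}\Phi_\theta\mathcal S_0-\mathcal U_\theta$. Since $\mathcal S_0(H)=\sqrt NH$ and $\|\mathcal S_0^{-1}(\rho_0)\|_2\le\sqrt{2/N}$, the bound (5) follows.

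## Appendix C: Proof of Theorem 4.1

In Appendices C–E, all derivatives are taken in $y$. By Theorem 3.1 and (5), both $f$ and $L$ are bounded by an absolute constant $\beta$ on the ball, together with their derivatives up to order three. Take $c_0\le1/\beta$ and put $\eta_0=\eta F/\alpha^2$. Then (1) reads
$$y^{t+1}=y^t-\eta_0(\nabla f(y^t)+\xi_t)+\zeta_t,\tag{13}$$
where $\mathbb E\|\xi_t\|^2\le D^{-3}$, and $\zeta_t$ is either zero or $\mathcal N(0,D^{-2}I)$.

By Markov's and Chebyshev's inequalities, $\|\xi_t\|^2\le1/D$ and $\|\zeta_t\|^2\le4/D$ for all $t<T$, except with probability $2T/D$. On this event, and as long as the iterates remain in the ball, each step $\Delta_t=y^{t+1}-y^t$ has length at most $C$. Smoothness gives
$$f(y^{t+1})\le f(y^t)-\frac{\|\Delta_t\|^2}{4\eta_0}+\frac CD.\tag{14}$$
Consequently $\sum_t\|\Delta_t\|^2\le C$ and $\|y^t\|\le C\sqrt t$. Since $R\ge C\sqrt T$ with a sufficiently large constant, induction shows that the iterates never leave the ball.

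Smoothness of $L$ and (5) give
$$L(y^{t+1})\le L(y^t)-\frac{\eta_0}2\|\nabla L(y^t)\|^2+C(\nu^2\chi^2+1/D).\tag{15}$$
In these coordinates the PL constant is $\alpha^2\mu$. Iterating (15) proves (7). ∎

## Appendix D: The Noiseless Loss Near the Initialization

Call $y$ an *$s$-stationary point* of a function if its gradient at $y$ has norm at most $s$ and its Hessian at $y$ is at least $-sI$. Write $\psi=U|0\rangle$.

**Lemma D.1.** Let $H\in\mathfrak h$ and let $\theta^0$ be typical. Suppose $Dq_*\ge C\Gamma K\Lambda$ and $\|y\|\le cR/\sqrt\Gamma$. If $y$ is $s$-stationary for $L$ with $s\le1$, then $L-L^*\le CM^Cs^{1/4}$. For a universal ansatz, $L-L^*\le Cs$. In that case, $\|\nabla L\|\ge c\|(H-L)\psi\|$ also holds at every $y$ in this ball.

**Step 1: available directions.** Put $\Omega(v)=2iU^\dagger\partial_vU\in\mathfrak h$. Fix a Hermitian $X$ with $\|X\|_1\le1$, and use the partition of Appendix B. If $v$ is supported on a light part $I$, then
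$$\mathrm{Tr}(\Omega(v)X)=\mathrm{Tr}(h(y_I)X_I),\qquad h=2iQ_I^{-1}\partial_vQ_I .$$
Here $X_I$ is the conjugate of $X$ by the factors of $Q$ that precede $I$, so $q(X_I)=q(X)$.

By (12) and Cauchy's estimate, $h$ is holomorphic and bounded by $C\|v\|/\sqrt K$ on $\|y_I\|\le\varrho\sqrt K/2$. The Schwarz lemma gives $\|h(y_I)-h(0)\|_\infty\le C\|v\|\|y_I\|/R$. Moreover, $h(0)=\alpha\sum_Iv_d\tilde G_d$.

Apply the lower bound in (2) to each $X_I$, and sum over the light parts. These cover at least $D-K$ indices, so
$$\sup_{\|v\|=1}\mathrm{Tr}(\Omega(v)X)^2\ge\alpha^2\big(cDq(X)-CK\Lambda\big)-C\|y\|^2/R^2 .$$
Under the hypotheses, the right side is at least $c/\Gamma$ whenever $q(X)\ge q_*/(2\Gamma)$.

**Step 2: universal ansatz.** For a unit vector $w\perp|0\rangle$, take $X=(|0\rangle\langle w|-|w\rangle\langle0|)/(2i)$. Then $\|X\|_1=1$, $q(X)\ge q_*/2$ and $\mathrm{Tr}(\Omega X)=\mathrm{Im}\langle w|\Omega|0\rangle$.

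Let $Jv$ be the component of $\partial_v\psi$ orthogonal to $\psi$. Step 1 shows that the transpose of this real-linear map has all singular values at least $c$. Since $\nabla L=2J^{\mathsf T}(H-L)\psi$, the gradient bound follows.

Let $\phi$ be a ground state. There is a $v$ with $\|v\|\le C$ such that $\partial_v\psi=\phi+a\psi$, where $|a|\le C$. Then
$$\partial_v^2L=2\langle\partial_v\psi|(H-L)|\partial_v\psi\rangle+2\,\mathrm{Re}\langle\partial_v^2\psi|(H-L)|\psi\rangle\le-2(L-L^*)+C\|(H-L)\psi\| .$$
The left side is at least $-Cs$, so $L-L^*\le Cs$.

**Step 3: general ansatz.** Use the inner product $\langle A,B\rangle=\mathrm{Tr}(A^\dagger B)/N$, with norm $|\cdot|$. Apply Step 1 with $X=Y/N$ for unit $Y\in\mathfrak h$, so that $q(X)=1/M$. It shows that $\Omega$ is onto $\mathfrak h$, with a right inverse of norm at most $C\sqrt M$.

Put $A=-U^\dagger HU$ and $B=\sum_{P\in\mathcal P}\langle0|P|0\rangle P$. Both have norm at most $\sqrt M$, and the loss at $Ug$ is $-\langle A,gBg^\dagger\rangle$. Along $y+tv$, we have
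$$g=\exp\big(-it\Omega(v)/2-it^2\Omega'+O(t^3)\big),\qquad\Omega'\in\mathfrak h,\quad|\Omega'|\le C\|v\|^2 .$$
Expanding to second order, $s$-stationarity gives
$$|[A,B]|\le C\sqrt M\,s,\qquad\langle A,[Y,[Y,B]]\rangle\ge-CM^{3/2}s\,|Y|^2\quad(Y\in\mathfrak h).\tag{16}$$

The element $Z=A+iB$ lies in a Borel subalgebra, and $\mathsf G$ acts transitively on Borel subalgebras. Hence, for some maximal abelian subspace $\mathfrak t\subset\mathfrak h$ and some positive root system,
$$Z=A_0+iB_0+\sum_{\beta>0}Z_\beta ,$$
where $A_0,B_0\in\mathfrak t$ and the $Z_\beta$ lie in mutually orthogonal root spaces.

Let $\tau\in\mathfrak t$ be the element for which $\beta(\tau)$ is the height of $\beta$. Every element of $\mathcal P$ anticommutes with another, so
$$4|\tau|^2\le\sum_{P\in\mathcal P}|[\tau,P]|^2=\sum_\beta\beta(\tau)^2\le M^3 .$$
Furthermore,
$$|A-A_0|^2+|B-B_0|^2=\sum_{\beta>0}|Z_\beta|^2\le\sum_{\beta>0}\beta(\tau)|Z_\beta|^2=\langle\tau,[Z,Z^\dagger]\rangle\le2|\tau|\,|[A,B]| .$$

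Commutators satisfy $|[Y,Y']|\le2\sqrt M|Y||Y'|$. The second inequality in (16) therefore holds for $(A_0,B_0)$ with right side $-s'|Y|^2$, where $s'=CM^C\sqrt s$. Taking $Y=E_\beta+E_\beta^\dagger$ for a root vector $E_\beta$ gives $\beta(A_0)\beta(B_0)\ge-s'$.

Choose a new positive system in which $A_0+B_0$ is dominant, with height element $\tau'$. Every positive root then satisfies $\beta(A_0)\ge-\sqrt{s'}$ and $\beta(B_0)\ge-\sqrt{s'}$. Thus $A_1=A_0+\sqrt{s'}\tau'$ and $B_1=B_0+\sqrt{s'}\tau'$ are both dominant.

Kostant's convexity theorem [23] states that the projection onto $\mathfrak t$ of the orbit of $B_1$ is the convex hull of its Weyl orbit. It follows that $\langle A_1,gB_1g^\dagger\rangle\le\langle A_1,B_1\rangle$ for all $g\in\mathsf G$. The pair $(A_1,B_1)$ is within $CM^Cs^{1/4}$ of $(A,B)$, which proves the lemma. ∎

## Appendix E: Proof of Theorem 4.2

Set $s=c\delta$ for a universal ansatz, and $s=(c\delta/M^C)^4$ otherwise. Choose
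$$k=\lceil C\log D/s\rceil,\qquad T=2\lceil Ck^4\rceil,\qquad K=\lceil C\sqrt{\Gamma T}\log^2D\rceil .$$
If the exponent in $p$ is large enough, then $K,T\le p$, and (8) gives
$$Dq_*\ge C\Gamma K\Lambda,\qquad\nu\chi\le s,\qquad T/D\le cs^2 .$$
Assume that $\theta^0$ is typical.

**Removing the shot noise.** Compare (13) with the same recursion for $\xi_t=0$. By convexity and the chain rule, the relative entropy between the laws of the two trajectories is at most $\sum_tD^2\,\mathbb E\|\xi_t\|^2\le T/D$. At a cost of $\sqrt{T/D}$ in probability, we may therefore take $\xi_t=0$.

On the event of Appendix C, we have $\sum_t\|\Delta_t\|^2\le C$, and all iterates lie in the ball of Lemma D.1.

**Leaving nonstationary points.** We show that if $y^t$ is not $s$-stationary for $f$, then one of the next $k+1$ iterates is farther than $1/(3k)$ from $y^t$. If $\|\nabla f(y^t)\|>s$, the first step already has length at least $\eta_0s/2>1/(3k)$.

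Otherwise, $\mathcal H=\nabla^2f(y^t)$ has least eigenvalue below $-s$, with unit eigenvector $e$. Put $\kappa=\|I-\eta_0\mathcal H\|\ge1+\eta_0s$, so that $\kappa^k\ge D^3$. Condition on $y^t$ and on all later dither except the component $\langle e,\zeta_t\rangle$.

Suppose that two values of this component both keep the next $k+1$ iterates within $1/(3k)$ of $y^t$. The differences $u_0,\dots,u_k$ between the two trajectories satisfy $u_0\parallel e$ and
$$u_{j+1}=(I-\eta_0\mathcal H+E_j)u_j,\qquad\|E_j\|\le1/(3k).$$
Hence $\|u_k-\kappa^ku_0\|\le(e^{1/3}-1)\kappa^k\|u_0\|\le\kappa^k\|u_0\|/2$. Since $\|u_k\|\le1$, we get $\|u_0\|\le2D^{-3}$.

The component $\langle e,\zeta_t\rangle$ has density at most $D$, so the probability of staying is at most $2D^{-2}$. We take a union bound over $t$.

**Conclusion.** Each window of $k+1$ steps that starts at a nonstationary point contributes at least $c/k^3$ to $\sum_t\|\Delta_t\|^2$. By the choice of $T$, some $y^{t_1}$ with $t_1\le T/2$ is therefore $s$-stationary for $f$. By (5), it is $Cs$-stationary for $L$. Lemma D.1 gives $L(y^{t_1})-L^*\le\delta/2$. By (14) and (5), every later iterate satisfies
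$$L(y^t)-L^*\le\delta/2+C\nu\chi+CT/D\le\delta .$$
The failure probabilities sum to at most $C\sqrt{T/D}$.

Under the spectral assumption, $(H-L^*)(H-L^*-2\delta)$ is positive semidefinite. For $t\ge T/2$, this yields
$$\|(H-L)\psi\|^2\ge(L-L^*)(L^*+2\delta-L)\ge\delta(L-L^*).$$
By Lemma D.1, the PL inequality holds at these iterates with $\alpha^2\mu=c\delta$. Iterating (15) over the last $T/2$ steps proves (9). ∎

## Appendix F: Proofs of Theorems 5.1 and 5.2

**Theorem 5.1.** The noisy circuit at $\theta$ is the noiseless circuit at $\vartheta=\theta+2\epsilon s$. Modulo $2\pi$, the point $\vartheta^0$ is uniform and independent of $s$. By shift invariance, the whole run expressed in $\vartheta$, including its output $\hat\vartheta$, is independent of $s$.

Conditionally on the run, $\mathbb E_sL(\hat\vartheta-2\epsilon s)=L^{\mathcal E'}(\hat\vartheta)$, where
$$\mathcal E_d'(\rho)=\cos^2\!\epsilon\;\rho+\sin^2\!\epsilon\;G_d\rho G_d .$$
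This Pauli noise has $F'\le e^{-D\sin^2\epsilon}\le1-\epsilon^2D/4$ and $\nu'\le\epsilon^2D\sqrt{K\Lambda/D}$.

With probability at least $1/4$, the point $\vartheta^0$ is typical for $\mathcal E'$ and the output lies in the ball. Condition on such a run. Since $L^*\le-1/2$, the bound (5) gives
$$\mathbb E_sL(\hat\theta)-L^*\ge(1-F')/2-C\nu'\ge\epsilon^2D/16 .$$

Write $L(\hat\theta)-L^*=h(s)^2$, where $h=\|(I-|\phi\rangle\langle\phi|)\psi\|$. Changing one sign changes $h$ by at most $2\epsilon$. McDiarmid's inequality gives
$$\mathbb Eh^4\le C(\mathbb Eh)^4+C\epsilon^4D^2\le C(\mathbb Eh^2)^2 .$$
The Paley–Zygmund inequality completes the proof. ∎

**Theorem 5.2.** As $D\to\infty$, each $F_{\mathcal C}$ tends to a limit $w_{\mathcal C}>0$. Apply Theorem 3.1 with $K=\lceil D^{4/5}\rceil$. Then $\alpha R\ge D^{1/4}$ for large $D$, and $\nu\to0$. In probability, $L^{\mathcal E}(\theta)-\sum_{\mathcal C}w_{\mathcal C}L_{\mathcal C}(U(\theta))$ therefore tends to zero uniformly on the ball.

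Finite products of the rotations are dense in the compact group $\mathsf G$. Any fixed number of initial gates can be reset arbitrarily within the ball once $D$ is large. The image of the ball thus becomes dense in $\mathsf G$, and $U(\hat\theta)$ approaches the set of minimizers of $\sum_{\mathcal C}w_{\mathcal C}L_{\mathcal C}$. In the first case, this set consists exactly of the common minimizers.

In the second case, there is a class $\mathcal C_0$ such that $L_{\mathcal C_0}$ takes a constant, nonminimal value on the minimizers of $L$. Let $\mathrm{sgn}(E,P)$ be $1$ if $E$ and $P$ commute and $-1$ otherwise, and choose
$$p_E=4^{-n}\Big(1+\frac1{|\mathcal C_0|}\sum_{P\in\mathcal C_0}\mathrm{sgn}(E,P)\Big).$$
Orthogonality of characters shows that this is a probability distribution, and that
$$\sum_{\mathcal C}w_{\mathcal C}L_{\mathcal C}=e^{-\lambda}\big(L+(e^{\lambda/|\mathcal C_0|}-1)L_{\mathcal C_0}\big).$$
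For a large fixed $\lambda$, no minimizer of this function minimizes $L$. Compactness then gives $\delta_0>0$. ∎
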